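# A short proof for the worst-case distribution in Wasserstein-robust insurance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Boonen and Jiang (2025) on the worst-case loss distribution in a $p$-Wasserstein ball. The loss is bounded, the buyer uses a convex distortion risk measure, and the insurer charges an expected-value premium. One change in the order of integration turns the premium into a cap on the useful displacement of each quantile, after which only a function of one real variable has to be maximized. For a continuous distortion function, the proof covers every real $p\ge1$. For $p>1$ it also gives the multiplier and uniqueness when the radius is below an explicit threshold. Two boundary cases of the original statement are corrected: $p=1$ may require a tie-breaking rule, and a distortion function that jumps at zero requires a positivity condition.

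**Keywords:** Optimal insurance, distortion risk measure, Wasserstein distance, quantile function.

**JEL code:** C61, G22.

## 1 Introduction

Insurance limits the harm that a misspecified loss distribution can do. Once a layer of the loss looks more costly than its premium, the decision maker (DM) can cede it, and further pessimism about that layer costs her nothing. The worst-case distribution in a robust insurance problem therefore depends on the price of insurance as well as on the uncertainty set.

Uncertainty sets in this literature are built from finitely many models (Asimit et al., 2017), from moments (Liu and Mao, 2022), or from a distance to a benchmark. In the last group, Birghila and Pflug (2019) treat a Wasserstein ball numerically, and Boonen and Jiang (2024) solve the problem for $L^1$ and $L^2$ balls. Our subject is the main result of Boonen and Jiang (2025), hereafter BJ. Their Theorem 3.2 identifies the worst-case survival function in a $p$-Wasserstein ball, $p\in\mathbb Z^+$, when the constraint binds. Their Theorem 3.1 covers a slack constraint.

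The proof in BJ writes the distance as a double integral using Hoeffding's formula, proves that this integral is convex, and invokes strong duality. It then maximizes the Lagrangian pointwise on three regions of losses. For the slack case, and for the fact that the three pieces form a decreasing function, it refers to Boonen and Jiang (2024). Jiang et al. (2026) take the same route for a Bregman–Wasserstein ball, which includes $p=2$, with an additional Value-at-Risk constraint. We know of no other proof.

Our contribution is a proof from a single inequality, Lemma 3.1. For $p>1$, the inequality shows that the worst-case quantile function is a shifted benchmark quantile function, cut off at a fixed curve. Both are monotone, so their minimum is automatically a quantile function. The argument needs no convexity lemma, duality theorem or optimization by regions, and it uses no result from the papers above.

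Several ingredients are known. The cutoff curve is the slack solution of Boonen and Jiang (2024, 2025), who also suggest finding the multiplier by dominated convergence. Shifting quantiles by a power of the derivative of the distortion function is the known solution without insurance; see Escobar and Pflug (2020), and Bernard et al. (2024) for moment constraints. Cai et al. (2024) study limited losses, for which the cap is a constant. Certifying optimality by a Lagrangian maximizer that exhausts the budget goes back at least to Everett (1963), and Gao et al. (2026, Corollary 1) give a version for quantile functions. What we add is the reduction of the problem in BJ to this elementary form.

Section 2 sets up the problem. Section 3 states the results and matches them with those of BJ. Section 4 gives examples, and Section 5 concludes. The main proofs are in Appendix A, and Appendix B treats a jump at zero.

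## 2 Distortion risk measures and problem formulation

We write $\wedge$ for minimum, $\vee$ for maximum and $(x)_+=x\vee0$. Monotonicity is meant in the weak sense, and $0^0=1$.

### 2.1 Distortion risk measures

Fix $M\in(0,\infty)$. Let $\mathcal S$ be the set of survival functions of losses in $[0,M]$, that is, the decreasing right-continuous $S:[0,M]\to[0,1]$ with $S(M)=0$. We index quantiles by tail probability:
$$q_S(t)=\min\{x\in[0,M]:S(x)\le t\},\qquad t\in(0,1).$$
Thus
$$q_S(t)\le x\iff S(x)\le t.\tag{2.1}$$
Each $q_S$ is decreasing and right-continuous. Conversely, every decreasing right-continuous $q:(0,1)\to[0,M]$ equals $q_S$, where $S(x)$ is the length of the interval $\{t:q(t)>x\}$. By (2.1), this correspondence preserves order, minima and maxima.

A distortion function here is an increasing concave $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It assigns the risk $\int_0^M g(S(x))\,dx$ to a loss with survival function $S$. Let $g'$ be its right derivative on $(0,1)$, which is finite, non-negative, decreasing and right-continuous. Put
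$$g^{-1}(y)=\inf\{t\in[0,1]:g(t)\ge y\},\qquad t_0=g^{-1}(1).$$
By concavity, $g$ is strictly increasing on $[0,t_0]$ and can be discontinuous only at zero.

### 2.2 Problem formulation

Let $S_{\mathbb Q}\in\mathcal S$ be the insurer's pricing distribution, let $\theta\ge0$ be the loading, and put $h=(1+\theta)S_{\mathbb Q}$. A DM who cedes the fraction $\eta(x)\in[0,1]$ of the layer at $x$ bears the risk $\int_0^M\{(1-\eta)g(S)+\eta h\}\,dx$, premium included (Assa, 2015). The minimum over $\eta$ is
$$J(S)=\int_0^M g(S(x))\wedge h(x)\,dx.$$

Let $S_{\mathbb B}\in\mathcal S$ be the benchmark, with quantile function $q_{\mathbb B}$. For real $p\ge1$, the $p$-th power of the Wasserstein distance to the benchmark is
$$C(S)=\int_0^1|q_S(t)-q_{\mathbb B}(t)|^p\,dt.$$
The two theorems of BJ concern the following problem, numbered (3.3) there.

**Problem 1.** *Given $\epsilon>0$, maximize $J(S)$ over $S\in\mathcal S$ subject to $C(S)\le\epsilon$.*

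For $\beta>0$, its Lagrangian is $L_\beta(S)=J(S)-\frac{\beta}{p}C(S)$.

## 3 The worst-case distribution

### 3.1 The structure of the solution

Raising $S(x)$ above the benchmark increases $J$ only until $g(S(x))$ reaches $h(x)\wedge1$. We therefore define
$$\tilde S=S_{\mathbb B}\vee g^{-1}(h\wedge1),\qquad d=q_{\tilde S}-q_{\mathbb B}\ge0,\qquad \bar\epsilon=C(\tilde S)=\int_0^1d(t)^p\,dt.$$
The next lemma says that moving the quantile at level $t$ upward earns $g'(t)$ per unit for the first $d(t)$ units, and nothing afterwards.

**Lemma 3.1.** *Let $g$ be continuous. Then $\tilde S\in\mathcal S$, and every $S\in\mathcal S$ satisfies*
$$J(S)\le J(S_{\mathbb B})+\int_0^1g'(t)\,\big[(q_S(t)-q_{\mathbb B}(t))_+\wedge d(t)\big]\,dt,\tag{3.1}$$
*with equality if $S\ge S_{\mathbb B}$.*

The slack case follows at once.

**Theorem 3.1.** *Let $g$ be continuous. Then $\tilde S$ maximizes $J$ over $\mathcal S$. In particular, it solves Problem 1 if $\epsilon\ge\bar\epsilon$.*

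For the binding case, let $\beta>0$ and define
$$\hat S(x;\beta)=\inf\big\{t\in(0,1):t\ge S_{\mathbb B}(x),\ g'(t)\le\beta(x-q_{\mathbb B}(t))^{p-1}\big\},\tag{3.2}$$
with $\inf\emptyset=1$. Set
$$S_\beta(x)=\hat S(x;\beta)\wedge\tilde S(x).$$

**Theorem 3.2.** *Let $g$ be continuous and let $p\ge1$ be real.*

*(i) For every $\beta>0$, the function $S_\beta$ lies in $\mathcal S$, dominates $S_{\mathbb B}$, and maximizes $L_\beta$ over $\mathcal S$. If $C(S_\beta)=\epsilon$, it solves Problem 1. When $p>1$, the maximizer is unique in both statements, and*
$$q_{S_\beta}=q_{\tilde S}\wedge\Big(q_{\mathbb B}+(g'/\beta)^{1/(p-1)}\Big).\tag{3.3}$$

*(ii) If $p>1$ and $\epsilon<\bar\epsilon$, then $C(S_\beta)=\epsilon$ for some $\beta>0$.*

*(iii) If $p=1$ and $\epsilon<\bar\epsilon$, there is $\tau\in(0,1)$ such that $S^\tau=(S_{\mathbb B}\vee\tau)\wedge\tilde S$ satisfies $C(S^\tau)=\epsilon$, maximizes $L_\beta$ for $\beta=g'(\tau)>0$, and solves Problem 1. If $g$ is strictly concave, then $S^\tau=S_\beta$.*

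BJ do not explicitly assume continuity of $g$. The following proposition says exactly when the formulas remain optimal without it.

**Proposition 3.1.** *Let $g(0+)>0$. If $\epsilon<\bar\epsilon$, the parameters $\beta$ in (ii) and $\tau$ in (iii) that exhaust the budget still exist. Let $S^*$ be $\tilde S$ with $\epsilon\ge\bar\epsilon$, or $S_\beta$ with $C(S_\beta)=\epsilon$, or $S^\tau$ as in (iii). Then $S^*$ solves Problem 1 if and only if*
$$S^*>0\quad\text{almost everywhere on }\{S_{\mathbb Q}>0\}.\tag{3.4}$$
*In the last two cases, (3.4) is also equivalent to $S^*$ maximizing $L_\beta$, either over $\mathcal S$ or over $\tilde{\mathcal S}=\{S\in\mathcal S:S\ge S_{\mathbb B},\ C(S)\le\epsilon\}$.*

Condition (3.4) holds, for instance, when $S_{\mathbb B}=S_{\mathbb Q}$.

### 3.2 Comparison with the original statement

We now check that these are the formulas of BJ. This subsection only translates notation and is not used in Appendix A.

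For $p\in\mathbb Z^+$, put
$$G(t;x)=x^{p-1}t-(p-1)\int_0^M(x-y)^{p-2}\,(t\wedge S_{\mathbb B}(y))\,dy,\qquad K(t;x)=g(t)-\beta G(t;x),$$
where terms with the factor $p-1$ are absent if $p=1$. Let $x_0=\sup\{x\in[0,M):h(x)\ge1\}$, with $\sup\emptyset=0$, and let
$$\mathcal A=\{x\in[x_0,M]:h(x)\ge g(S_{\mathbb B}(x))\},\qquad\mathcal B=[x_0,M]\setminus\mathcal A.$$
Theorem 3.2 of BJ states that $J(S)-\beta\int_0^MG(S(x);x)\,dx$ is maximized over $\tilde{\mathcal S}$ by
$$\hat S\,\mathbb 1_{[0,x_0)}+\big(\hat S\wedge g^{-1}(h)\big)\mathbb 1_{\mathcal A}+S_{\mathbb B}\mathbb 1_{\mathcal B}.\tag{3.5}$$
There, $\hat S(x;\beta)=\inf\{t\in[S_{\mathbb B}(x),1]:K'(t;x)\le0\}$, and $\beta>0$ is chosen so that (3.5) satisfies
$$\int_0^MG(S(x);x)\,dx=\zeta:=\frac{\epsilon}{p}-(-1)^p\int_0^Mx^{p-1}S_{\mathbb B}(x)\,dx.$$

*The objective and the constraint.* In the calculus identity
$$(u-v)^p=u^p+(-v)^p-p(p-1)\int_0^u\!\!\int_0^v(x-y)^{p-2}\,dy\,dx,$$
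take $u=q_S(t)$ and $v=q_{\mathbb B}(t)$, and integrate over $t$. By (2.1), the set $\{t:q_S(t)>x,\ q_{\mathbb B}(t)>y\}$ has length $S(x)\wedge S_{\mathbb B}(y)$. For $S\ge S_{\mathbb B}$ we obtain
$$\int_0^MG(S(x);x)\,dx-\zeta=\frac{C(S)-\epsilon}{p}.$$
So their objective is $L_\beta$ plus a constant, and their equation for $\beta$ is $C=\epsilon$.

*The function $\hat S$.* The right derivative of $t\mapsto t\wedge S_{\mathbb B}(y)$ is $\mathbb 1_{\{y<q_{\mathbb B}(t)\}}$. Hence
$$K'(t;x)=g'(t)-\beta(x-q_{\mathbb B}(t))^{p-1}.$$
This decreases in $t$ for $t\ge S_{\mathbb B}(x)$, so kinks and endpoints do not affect the infimum, and their $\hat S$ is (3.2).

*The three regions.* On $[0,x_0)$ we have $\tilde S=S_{\mathbb B}\vee t_0$, and $\hat S\le\tilde S$ because $g'=0$ beyond $t_0$. On $\mathcal A\setminus\{x_0\}$ we have $g(S_{\mathbb B})\le h<1$, so $\tilde S=g^{-1}(h)$. On $\mathcal B$ we have $\tilde S=S_{\mathbb B}\le\hat S$.

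Thus $\tilde S$ is the slack solution of BJ and $S_\beta$ is (3.5), except possibly at the single point $x_0$, where our formulas give the right-continuous value. Their slack condition is $\bar\epsilon\le\epsilon$. When $C(S_\beta)=\epsilon$, the function $S_\beta$ belongs to $\tilde{\mathcal S}$, so it also maximizes $L_\beta$ over that smaller class.

## 4 Concrete examples

### 4.1 GlueVaR

Let $g$ be continuous, and let $q_{\mathbb Q}$ be the quantile function of $S_{\mathbb Q}$. For $t<t_0$, the inequality $g^{-1}(h(x)\wedge1)\le t$ means $h(x)\le g(t)$. Hence, for $p>1$, formula (3.3) reads
$$q_{S_\beta}(t)=q_{\mathbb B}(t)+\left(q_{\mathbb Q}\Big(\frac{g(t)}{1+\theta}\Big)-q_{\mathbb B}(t)\right)_+\wedge\left(\frac{g'(t)}{\beta}\right)^{1/(p-1)},\qquad t<t_0,$$
where the minimum is taken before adding $q_{\mathbb B}(t)$. For $t\ge t_0$ we have $q_{S_\beta}(t)=q_{\mathbb B}(t)$.

The concave GlueVaR distortion in Section 4 of BJ has $t_0=1-\alpha$. Its slope is $r_1/(1-\gamma)$ on $(0,1-\gamma)$ and $(1-r_1)/(\gamma-\alpha)$ on $[1-\gamma,1-\alpha)$. Substituting these two constants gives the binding solution for every loading $\theta$, with no further cases.

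### 4.2 The two boundary cases

Take $M=1$, $S_{\mathbb B}=0$ and $S_{\mathbb Q}=\mathbb 1_{[0,1)}$. In both examples below, $\tilde S=\mathbb 1_{[0,1)}$ and $\bar\epsilon=1$.

**Case 1.** Let $p=1$, $g(t)=t$ and $\epsilon=1/2$. Then $S_\beta=\tilde S$ for $\beta<1$ and $S_\beta=0$ for $\beta\ge1$. No $\beta$ gives $C(S_\beta)=\epsilon$, so the existence assertion in BJ fails here. Theorem 3.2(iii) gives the solution $\frac12\mathbb 1_{[0,1)}$.

**Case 2.** Let $p=2$, $g(t)=(1+t)/2$ for $t>0$, and $\epsilon=1/4$. The budget equation gives $\beta=1$ and $S_\beta=\mathbb 1_{[0,1/2)}$, with $J(S_\beta)=1/2$. However, $S=\frac14\mathbb 1_{[0,1)}$ has the same cost and $J(S)=5/8$. So (3.5) need not be optimal when $g$ jumps at zero.

## 5 Concluding remarks and future research

In terms of quantiles, the option to insure places a cap on each displacement from the benchmark. The worst-case problem then separates across probability levels, and concavity of $g$ makes the separate solutions fit together monotonically.

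The proof uses only that $h$ is non-negative, decreasing and right-continuous with $h(M)=0$. It therefore also covers loaded distortion premiums with a continuous pricing distortion. For non-concave $g$, or for non-monotone caps such as the one in Jiang et al. (2026), the pointwise solution may fail to be monotone. We do not treat those problems.

## A Proofs of the main results

Here $g$ is continuous. The proofs use only $g(0)\ge0$ rather than $g(0)=0$, a fact needed in Appendix B.

### Proof of Lemma 3.1

The function $g^{-1}$ is continuous and increasing with $g^{-1}(0)=0$, so $\tilde S\in\mathcal S$. Since $g(g^{-1}(y))=y\vee g(0)$, we have $g(\tilde S)=g(S_{\mathbb B})\vee(h\wedge1)$.

Put $U=S_{\mathbb B}\vee(S\wedge\tilde S)$. Then $g(U)=g(S_{\mathbb B})\vee(g(S)\wedge h)$, and so
$$g(U)-g(S_{\mathbb B})=\big((g(S)\wedge h)-(g(S_{\mathbb B})\wedge h)\big)_+.$$
This is immediate where $h\ge g(S_{\mathbb B})$, and elsewhere both sides vanish. Integrating, and using Tonelli's theorem and (2.1),
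$$J(S)-J(S_{\mathbb B})\le\int_0^M\!\!\int_0^1g'(t)\,\mathbb 1_{\{S_{\mathbb B}(x)\le t<U(x)\}}\,dt\,dx=\int_0^1g'(t)\,\big(q_U(t)-q_{\mathbb B}(t)\big)\,dt.$$
Equality holds if $S\ge S_{\mathbb B}$, because the positive part is then redundant. Finally, $q_U=q_{\mathbb B}\vee(q_S\wedge q_{\tilde S})$ gives $q_U-q_{\mathbb B}=(q_S-q_{\mathbb B})_+\wedge d$. □

### Proof of Theorem 3.1

By (3.1) and its equality case, $J(S)\le J(S_{\mathbb B})+\int_0^1g'(t)d(t)\,dt=J(\tilde S)$. □

### Proof of Theorem 3.2

**(i)** For $p>1$, let $r=(g'/\beta)^{1/(p-1)}$. For $p=1$, let $r=\infty$ where $g'>\beta$ and $r=0$ elsewhere. In both cases $r$ is decreasing and right-continuous, and for $z\ge0$,
$$z\ge r(t)\iff g'(t)\le\beta z^{p-1}.\tag{A.1}$$

Put $z_\beta=d\wedge r$. The function
$$q_{\mathbb B}+z_\beta=q_{\tilde S}\wedge(q_{\mathbb B}+r)$$
is decreasing, right-continuous and $[0,M]$-valued. It is therefore the quantile function of some $T\in\mathcal S$, and $T\ge S_{\mathbb B}$. By (2.1) and (A.1),
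$$T(x)\le t\iff\tilde S(x)\le t\ \text{ or }\ \Big[S_{\mathbb B}(x)\le t\text{ and }g'(t)\le\beta(x-q_{\mathbb B}(t))^{p-1}\Big].$$
Taking the infimum over $t\in(0,1)$ gives $T=S_\beta$. This also proves (3.3).

For fixed $t$, consider
$$\phi_t(z)=g'(t)\,(z\wedge d(t))-\frac\beta p z^p,\qquad z\ge0.$$
Its right derivative is $g'(t)\mathbb 1_{\{z<d(t)\}}-\beta z^{p-1}$. This is positive for $z<z_\beta(t)$. For $z>z_\beta(t)$ it is non-positive, and negative if $p>1$. So $z_\beta(t)$ maximizes $\phi_t$, uniquely if $p>1$.

Given $S\in\mathcal S$, let $z=(q_S-q_{\mathbb B})_+$. Since $C(S)\ge\int_0^1z^p\,dt$, Lemma 3.1 yields
$$L_\beta(S)\le J(S_{\mathbb B})+\int_0^1\phi_t(z(t))\,dt\le J(S_{\mathbb B})+\int_0^1\phi_t(z_\beta(t))\,dt=L_\beta(S_\beta).\tag{A.2}$$
If $C(S)\le\epsilon=C(S_\beta)$, it follows that
$$J(S)\le L_\beta(S)+\frac{\beta\epsilon}{p}\le L_\beta(S_\beta)+\frac{\beta\epsilon}{p}=J(S_\beta).\tag{A.3}$$
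For $p>1$, equality throughout (A.2) forces $q_S\ge q_{\mathbb B}$ and $z=z_\beta$ almost everywhere. By right-continuity, $S=S_\beta$. Together with (A.3), this gives both uniqueness claims.

**(ii)** For any $p\ge1$,
$$g'(t)=0\implies d(t)=0.\tag{A.4}$$
Indeed, $g'(t)=0$ gives $g(t)=1$, so $g^{-1}(h\wedge1)\le t$ everywhere. Then $\tilde S(x)\le t$ is equivalent to $S_{\mathbb B}(x)\le t$.

Now let $p>1$. For each $t$, the number $z_\beta(t)\in[0,M]$ is continuous in $\beta$. It tends to $0$ as $\beta\to\infty$, and by (A.4) to $d(t)$ as $\beta\downarrow0$. By bounded convergence, $C(S_\beta)=\int_0^1z_\beta^p\,dt$ is continuous with limits $0$ and $\bar\epsilon$. It therefore takes the value $\epsilon$.

**(iii)** Choose $\tau\in(0,1)$ with $\int_0^\tau d(t)\,dt=\epsilon$. Since $\int_\tau^1d(t)\,dt>0$ and $g'$ is decreasing, (A.4) gives $\beta:=g'(\tau)>0$. By (2.1),
$$q_{S^\tau}-q_{\mathbb B}=d\,\mathbb 1_{(0,\tau)},$$
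so $C(S^\tau)=\epsilon$. This displacement maximizes every $\phi_t$, because $g'\ge\beta$ on $(0,\tau)$ and $g'\le\beta$ on $[\tau,1)$. Hence (A.2) and (A.3) hold with $S^\tau$ and its displacement in place of $S_\beta$ and $z_\beta$. If $g$ is strictly concave, then $\{g'>\beta\}=(0,\tau)$, so $S^\tau=S_\beta$. □

## B Distortion functions with a jump at zero

### Proof of Proposition 3.1

Let $\bar g$ agree with $g$ on $(0,1]$, with $\bar g(0)=g(0+)$, and let $\bar J$ be the corresponding objective. Neither $g'$ nor $g^{-1}$ changes, so $\tilde S$, $S_\beta$ and $S^\tau$ do not change either. Appendix A applies to $\bar g$. It supplies $\beta$ and $\tau$, and it proves all the optimality claims for $S^*$ with $\bar J$ in place of $J$. Moreover,
$$\bar J(S)-J(S)=\int_{\{S=0\}}g(0+)\wedge h(x)\,dx\ge0.$$
Thus (3.4) is equivalent to $J(S^*)=\bar J(S^*)$, and it is sufficient for optimality.

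For necessity, take $\lambda<1$ close to $1$ and put $\delta=(1-\lambda^p)\epsilon/M^p$. Let $T_\lambda$ have the quantile function equal to $M$ on $(0,\delta)$ and to $(1-\lambda)q_{\mathbb B}+\lambda q_{S^*}$ on $[\delta,1)$. Then $T_\lambda\ge S_{\mathbb B}$ and $C(T_\lambda)\le\delta M^p+\lambda^p\epsilon=\epsilon$, so $T_\lambda\in\tilde{\mathcal S}$. Also $T_\lambda\ge\delta$ on $[0,M)$, so $J(T_\lambda)=\bar J(T_\lambda)$.

As $\lambda\uparrow1$, Lemma 3.1 for $\bar g$ and dominated convergence give $J(T_\lambda)\to\bar J(S^*)$ and $C(T_\lambda)\to C(S^*)$. If (3.4) fails, then $\bar J(S^*)>J(S^*)$. For $\lambda$ close to $1$, the function $T_\lambda$ is then strictly better than $S^*$ for both $J$ and $L_\beta$. □
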